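# How Accurately a Data Matrix Determines Its Level of White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise level of a data matrix is commonly read off from the tail of its singular value spectrum. We determine how accurately any method can find it when a real $p\times q$ matrix, $p\ge q$, is the sum of an arbitrary signal of rank at most $r<q$ and i.i.d. Gaussian noise. The optimal worst-case relative error, capped at one, is obtained up to absolute constants for all $p,q,r$. If $r\to\infty$ and $r/q\to0$, it is asymptotic to $\pi^2r/(8\sqrt{pq}\,\log^2r)$. At fixed $p/q$ and fixed $r/q\in(0,1)$ it has order $1/\log^2q$. For square matrices it tends to zero exactly when $q-r\gg q/\log q$.

---

Image time series and other large multivariate data sets are routinely cleaned by discarding or shrinking their small singular values. To do this one needs the noise level, and often it must be inferred from the same matrix. Sengupta and Mitra [1] calculated singular value densities for several kinds of Gaussian noise. They obtained the noise level of a functional MRI recording by fitting the pure-noise density to the lower part of its spectrum. Their argument for this fit assumes a few signal modes, all far above the noise. A real signal may have many modes, some of them buried in the part of the spectrum being fitted. It is then unclear how much information about the noise level remains.

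Fitting the pure-noise law, or its median, has since become standard [2,3]. For a fixed number of signal modes there is a precise asymptotic theory, including a local minimax bound [4]. Numerical methods exist for signals with few distinct eigenvalues [5], and heterogeneous noise can be equalized when the rank grows slowly enough [6]. The closest result of the kind sought here concerns sparse vectors, where the optimal estimator of the variance improves on the median by one logarithm [7]. We know of no published matching upper and lower bounds for matrices of growing rank. In this paper we obtain them for every rank and every shape.

Let
$$Y=M+\sigma Z ,$$
where $Z$ is a real $p\times q$ matrix of independent $\mathcal N(0,1)$ entries, $p\ge q$, and $M$ is any fixed matrix of rank at most $r$. Let $\mathcal E=\mathcal E(p,q,r)$ be the infimum of all $\epsilon$ for which some estimator $\hat v(Y)$ satisfies
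$$\Pr\{|\log(\hat v/\sigma^2)|\le\epsilon\}\ge0.9$$
for every such $M$ and every $\sigma>0$. The estimator may use the bound $r$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $1\le r<q\le p$,*
$$c\min(1,\Delta)\le\min(1,\mathcal E)\le C\min(1,\Delta),$$
*where*
$$\Delta=\frac r{\sqrt{pq}}\left[\frac qk\,\frac{\log\bigl(ek/(q-r)\bigr)}{\log(er)}\right]^2,\qquad k=\min(p-r,\,q).\tag1$$

**Theorem 2.** *If $r\to\infty$ and $r/q\to0$, with $p\ge q$ arbitrary, then*
$$\mathcal E=\Bigl(\frac{\pi^2}8+o(1)\Bigr)\frac r{\sqrt{pq}\,\log^2r}.\tag2$$

Thus the noise level can be recovered when the signal occupies any fixed fraction of the modes less than one. At fixed $p/q$, however, the error then decays only as $1/\log^2q$. Theorem 1 also shows where recovery ends. As $q\to\infty$:

- If $p=q$, then $\mathcal E\to0$ exactly when $(q-r)\log q/q\to\infty$.
- If $p/q$ is fixed and exceeds one, then $\mathcal E\to0$ exactly when $q-r=q^{1-o(1)}$.
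- If $p/q\to\infty$, then $\mathcal E\to0$ for every $r<q$.

Throughout we write
$$\tau=\sqrt{pq},\qquad\gamma=\sqrt{q/p},\qquad\kappa=p-q,\qquad d=q-r,\qquad L=\log q .$$
The eigenvalues of $X^TX$ are $\lambda_1(X)\ge\dots\ge\lambda_q(X)$, and $\theta_j(X)=\lambda_j(X)/\tau$. Note that $d\le k\le q$, and that $k<q$ forces $p<2q$. The constants $c,C$ may change from line to line.

We begin with what elementary arguments give. Weyl's inequalities state that
$$\lambda_{j+r}(Z)\le\lambda_j(Y)/\sigma^2\le\lambda_{j-r}(Z),\tag3$$
each whenever its indices are in range. With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ lie within $\sqrt q+t$ of $\sqrt p$ [8].

For $r\le q/4$, let $v_1$ be the average of $\lambda_j(Y)/p$ over $r<j\le q-r$. The $\lambda_j(Z)$ are $p+O(\tau)$ and their sum is $pq+O(\tau)$, so (3) gives
$$|v_1/\sigma^2-1|\le Cr/\tau .\tag4$$
For any $r<q$, let $v_2=\lambda_q(Y)/p$. Bound it above by (3), and below by projecting $Y$ onto $p-q$ directions orthogonal to the columns of $M$. This gives
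$$|\log(v_2/\sigma^2)|\le C\gamma\qquad\text{if }\gamma\le c .\tag5$$
Each bound holds with probability at least $0.9$, and with probability tending to one as $r\to\infty$.

For lower bounds, suppose that two random admissible signals, with noise variances $1$ and $1+\delta$, give laws of $Y$ at total variation distance less than $0.8$. Then $\mathcal E\ge\frac12\log(1+\delta)$, since a more accurate estimator would distinguish the two laws too well. For $M=0$ their relative entropy is at most $pq\delta^2/4$, so
$$\mathcal E\ge c/\tau.\tag6$$

To improve on (4) and (5) we use the resolvent. Suppose for now that $Y=X+Z$, with $X$ fixed and of any rank. Put
$$G=(\zeta-Y^TY)^{-1},\qquad g=\operatorname{Tr}G,\qquad b=1-g,\qquad W=\zeta b^2-\kappa b,$$
and $g_0(W)=\operatorname{Tr}(W-X^TX)^{-1}$. The limiting relation $g=b\,g_0(W)$ is due to Dozier and Silverstein [9]; it differs from the signal-plus-noise formula of [1]. We need it with an error uniform in $X$ and in $p/q$. Let $\bar g=\mathbb Eg$, and form $\bar b$ and $\bar W$ from $\bar g$.

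**Lemma 1.** *Let $\tau\le T\le p$, $0<\epsilon<\frac12$, and*
$$\operatorname{Im}\zeta\ge\epsilon T,\qquad|\zeta-p|\le T/\epsilon.\tag7$$
*Then $\operatorname{Var}g\le\epsilon^{-C}T^{-2}$. If also $\operatorname{dist}(\bar W,[0,\infty))\ge\epsilon T$, then $|\bar g-\bar b\,g_0(\bar W)|\le\epsilon^{-C}/T$.*

*Proof.* Here $\lesssim$ hides a factor $\epsilon^{-C}$. We have $\|G\|\lesssim1/T$. Since $Y^TYG=\zeta G-I$, also $\|YG\|\lesssim\sqrt p/T$. The gradient of $g$ is $2YG^2$, so the Gaussian Poincaré inequality gives $\operatorname{Var}g\lesssim pq/T^4\le T^{-2}$.

Gaussian integration by parts gives
$$\mathbb E[bYG]=X\,\mathbb EG+\mathbb E[YG^2],$$
$$\mathbb E[(\zeta b-\kappa)G]=I+X^T\mathbb E[YG]+\mathbb E[\zeta G^2-G].$$
Replace $b$ by $\bar b$ and eliminate $\mathbb E[YG]$. The result is
$$(\bar W-X^TX)\,\mathbb EG=\bar b\,(I+E_1)+X^TE_2,\qquad\|E_1\|\lesssim p/T^2,\quad\|E_2\|\lesssim\sqrt p/T^2 .$$
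Now $|\bar b|\lesssim1$ and $|\bar W|=|\bar b(\zeta-\kappa-\zeta\bar g)|\lesssim T$. Hence $\|(\bar W-X^TX)^{-1}\|\lesssim T^{-1}$ and $\|(\bar W-X^TX)^{-1}X^T\|\lesssim T^{-1/2}$. On taking the trace, the error is $\lesssim pq/T^3+q\sqrt p/T^{5/2}\le2/T$. ∎

Spectral sums of $X$ can now be estimated by contour integrals, as in free deconvolution and subspace estimation [10]. Let $P$ be real on the real axis and analytic on the Riemann sphere except at finitely many nonreal points. Fix $\epsilon$. Let $\Gamma$ be a closed contour of length at most $\tau/\epsilon$ on which (7) holds with $T=\tau$. Define the statistic
$$H_P=qP(\infty)-\operatorname{Re}\frac1{\pi i}\oint_\Gamma P(W/\tau)\,\frac gb\,\frac{dW}{d\zeta}\,d\zeta .\tag8$$

**Lemma 2.** *Let $\mathcal A$ be the event that the curve $W(\Gamma)/\tau$ lies in $\operatorname{Im}w\ge\epsilon$, winds once around each singularity of $P$ in the upper half plane, and has $|P|\le B$ on it. Then*
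$$\mathbb E\Bigl[\bigl|H_P-\textstyle\sum_jP(\theta_j(X))\bigr|\,\mathbf 1_{\mathcal A}\Bigr]\le C_\epsilon B .$$

*Proof.* If $g/b$ is replaced by $g_0(W)$, then (8) equals $\sum_jP(\theta_j)$ by the residue theorem. On $\mathcal A$ we have $|b|\ge c$ and $|dW/d\zeta|\le C$. We claim also that
$$|g-b\,g_0(W)|\le C\bigl(\tau^{-1}+|g-\bar g|\bigr).$$
The left side is $O(\gamma)$, so only the case $|g-\bar g|\le c\gamma$ needs proof. There $|W-\bar W|\le Cp|g-\bar g|\le\epsilon\tau/2$. The claim then follows from Lemma 1 and the bound $|g_0'|\le Cq/\tau^2=C/p$. Integrate over $\Gamma$ and use the variance bound. ∎

Both of our estimators test trial variances, much as in the moment method for normal mixtures [11]. For $v\le\sigma^2$ put $\delta=\sigma^2/v-1$. In law,
$$Y/\sqrt v=X+Z,\qquad X=M/\sqrt v+\sqrt\delta\,Z',\tag9$$
where $Z'$ is an independent copy of $Z$. Applying Lemma 2 conditionally on $Z'$, we can test whether $X$ looks like a matrix of rank $r$.

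The trial values are the points of a grid $e^{\eta\mathbb Z}$ that lie within the error bound of a preliminary estimate, enlarged by one grid step. Let $v_-$ be the smallest accepted value. Suppose that the grid point just below $\sigma^2$ is accepted, and that every trial value with $\delta\ge\delta_0$ is rejected. Then
$$0\le\log(\sigma^2/v_-)\le\delta_0.\tag{10}$$
When the preliminary estimate succeeds, all trial values belong to a deterministic set of comparable size. Our union bounds are taken over that set.

Case 1) $r\to\infty$ and $r/q\to0$.

a) *The estimator.* Fix a small $\epsilon>0$; constants in this part may depend on it. Let $K$ be the union of the closed unit disc, the two coordinate axes and $\infty$. There is an odd real rational function $f$, with no poles on $K$, such that
$$f'(0)=1,\qquad|\operatorname{Im}f|<(1+\epsilon)\pi/4\quad\text{on }K .$$
To construct it, take $f_1(s)=\operatorname{artanh}((1-\epsilon')s)$ on the disc, with $\epsilon'$ small. Extend it along the axes by $f_1(s/|s|)/|s|$. The complement of $K$ has four components, so Mergelyan's theorem [12] approximates $f_1$ uniformly on $K$ by rational functions. Symmetrize an approximant and divide by its derivative at $0$.

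Put
$$P_a(w)=\sin^2\bigl(af(\sqrt w)\bigr),\qquad a=1,\dots,a_*,\qquad a_*=\lfloor(1-\epsilon)(2/\pi)\log r\rfloor .$$
The singularities of $P_a$ in the upper half plane lie in $\Omega=\{|w|>1,\ \operatorname{Im}w>0\}$. Fix a simple closed curve $\Gamma_0\subset\Omega$ enclosing them, together with all points of $\Omega$ where $|\operatorname{Im}f(\sqrt w)|\ge(1+\epsilon)\pi/4$. Near $\Gamma_0$,
$$|P_a|\le e^{(1+\epsilon)\pi a/2}\le r^{1-\epsilon^2}.$$
Let $\Gamma$ be the image of $\Gamma_0$ under $\zeta=p+q+\tau(w+1/w)$.

Use the preliminary estimate $v_1$ and the step $\eta=r/(\tau\log^3r)$. Accept $v$ if the statistics computed from $Y/\sqrt v$ satisfy $H_{P_a}\le(1+\epsilon)r$ for all $a\le a_*$.

We first check the event in Lemma 2. For pure noise, $g=\gamma/(w+\gamma)+o(\gamma)$ uniformly on $\Gamma$, in probability. Along subsequences, this is the Marchenko–Pastur law when $\gamma$ has a positive limit, and the semicircle law when $\gamma\to0$ [13]. By (3), adding $M$ changes $g$ by $O(r/\tau)=o(\gamma)$. So does rescaling by $\sigma^2/v=1+o(\gamma)$. Therefore $W/\tau=w+o(1)$ on $\Gamma$ for all trial values simultaneously.

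There are $O(\log^4r)$ tests. By Lemma 2 and Markov's inequality, with probability tending to one every test with $v\le\sigma^2$ has
$$H_{P_a}=\sum_jP_a(\theta_j(X))+o(r).$$

For $\theta\ge0$ we have $0\le P_a(\theta)\le\min(1,Ca^2\theta)$. At the grid point just below $\sigma^2$, (3) therefore gives
$$\sum_jP_a(\theta_j)\le r+Ca^2\eta\|Z'\|_F^2/\tau=r+o(r),$$
and this point is accepted.

Now let $\delta\ge\delta_0=(1+2\epsilon)r/(\tau a_*^2)$. Choose the least $a\ge1$ with $a^2\delta\tau\ge(1+2\epsilon)r$. Since $\delta\le Cr/\tau$, we also have $a^2\delta\tau\le Cr$. By (3), $a^2\theta_j\le Cr/q\to0$ for $j>r$. Hence
$$\sum_jP_a(\theta_j)\ge(1-o(1))\frac{a^2\delta}\tau\sum_{j>2r}\lambda_j(Z')=(1-o(1))\,a^2\delta\tau,$$
and $v$ is rejected. By (10), the estimator $\hat v=v_-e^{\delta_0/2}$ has error at most $\delta_0/2$. Letting $\epsilon\to0$ proves the upper bound in (2).

b) *The lower bound.* This part uses only $r\to\infty$. It combines moment matching [14] with the second moment calculation for a weak spike [15].

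A spike of strength $\theta<1$ will mean the random matrix $\sqrt{\theta\gamma}\,uv^T$. Here $u$ is standard Gaussian in $\mathbb R^p$, and $v$ is independent and uniform on the unit sphere of $\mathbb R^q$. Let $\varphi$ be the density of $Z$, and let $\varphi\mathcal L_\theta$ be the density of $Z$ plus one spike. In $L^2(\varphi)$,
$$\langle\mathcal L_\theta,\mathcal L_{\theta'}\rangle=\mathbb E\bigl(1-\gamma^2\theta\theta'\langle v,v'\rangle^2\bigr)^{-p/2}=\sum_{l\ge0}(\theta\theta')^l\,\gamma^{2l}\frac{(p/2)_l\,(1/2)_l}{(q/2)_l\;l!},$$
where $(\cdot)_l$ is the rising factorial. Each coefficient is at most one, because $(p+2j)/(q+2j)\le p/q$. The Hermite expansion thus reads $\mathcal L_\theta=\sum_l\theta^l\Psi_l$, with orthogonal $\Psi_l$ of norm at most one. The first two are
$$\Psi_0=1,\qquad\Psi_1=(\|Y\|_F^2-pq)/2\tau .$$

Put $a=(2/\pi)\log r$ and $u_j=j\pi/2a$. For $l\ge1$ define
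$$e_l=\mathbf 1_{\{l=1\}}+\sum_{j\ge1}(-1)^j\,\frac{2\tanh^{2l}u_j}{\sinh^2u_j}.$$
This is the sum of the residues of $2a\tanh^{2l-2}u/(\cosh^2u\,\sin2au)$ in the strip $|\operatorname{Im}u|<\pi/4$. The substitution $s=\tanh u$ maps the strip onto the unit disc, so
$$e_l=\frac1{2\pi i}\oint_{|s|=1}\frac{2a\,s^{2l-2}\,ds}{\sin(2a\operatorname{artanh}s)} .$$
The denominator has modulus at least $\sinh(\pi a/2)$. Bessel's inequality gives
$$\Bigl(\sum_le_l^2\Bigr)^{1/2}\le\frac{2a}{\sinh(\log r)}.\tag{11}$$

Let $N=(1-\epsilon)r/a^2$ and $\delta=N/\tau$. For each $j\ge1$ take a Poisson number, with mean $2N/\sinh^2u_j$, of independent spikes of strength $\tanh^2u_j$. We compare two hypotheses:

- Hypothesis 0: the signal is the sum of the spikes with odd $j$, and $\sigma^2=1$.
- Hypothesis 1: the signal is the sum of the spikes with even $j$, and $\sigma^2=1+\delta$.

In either case the mean number of spikes is at most $\sum_{j\text{ odd}}2N/u_j^2=Na^2=(1-\epsilon)r$. So the rank is at most $r$ with probability tending to one.

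Interpolate the Poisson means and the noise variance linearly in $t\in[0,1]$. The density of $Y$ is then $\varphi*\nu_t$, where $\nu_t$ is a probability measure. Differentiating characteristic functions shows that
$$\frac d{dt}(\varphi*\nu_t)=(\varphi\,\mathcal U)*\nu_t,$$
$$\mathcal U=\delta\tau\Psi_1+\sum_{j\ge1}\frac{(-1)^j\,2N}{\sinh^2u_j}\bigl(\mathcal L_{\tanh^2u_j}-1\bigr)=N\sum_{l\ge1}e_l\Psi_l .$$
The series converges in $L^2(\varphi)$, since $\|\mathcal L_{\tanh^2u}\|\le\cosh u$. By (11), the $L^1$ distance between the two laws is at most
$$\|\mathcal U\|_{L^2(\varphi)}\le\frac{2r}{a\sinh(\log r)}\to0 .$$
Hence $\mathcal E\ge\frac12\log(1+\delta)$ for large $r$. This completes the proof of Theorem 2.

The same proof gives (2) in the Gaussian factor model, where the $p$ rows are i.i.d. with mean zero and covariance $\sigma^2I$ plus a positive semidefinite matrix of rank at most $r$. Indeed, our two hypotheses are mixtures of such models, and the upper bound applies conditionally on the factors.

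Theorem 2 supplies absolute constants $r_0$ and $\rho_0\le1/4$ such that Theorem 1 holds for $r_0\le r\le\rho_0q$. If $r<r_0$ and $r\le\rho_0q$, Theorem 1 follows from (4) and (6). One range remains.

Case 2) $r>\rho_0q$. Here, up to absolute constants,
$$\Delta\asymp\gamma\left[\frac{q\log(ek/d)}{kL}\right]^2 .$$

a) *The estimator.* By (5), $\min(1,\mathcal E)\le C\gamma$ always. We may therefore assume $\Delta\le c_0\gamma$, where $c_0$ is a small absolute constant chosen last. Then $q$ is large, $k\ge q/L$, and $d\ge q^{0.9}$.

Discard $\lfloor d/2\rfloor$ columns, and keep the same notation. This changes $q,k,d,\gamma$ and $\Delta$ by bounded factors, and it ensures $\min(\kappa,q)\asymp k$.

We need a bound on the small singular values of $\tilde X=X'+Z'$, for arbitrary fixed $X'$. The argument adapts one in [16]. For a unit vector $y$, the reciprocal of $y^T(\tilde X^T\tilde X)^{-1}y$ is the squared distance from $\tilde Xy$ to $\tilde X(y^\perp)$. Conditionally, this is a noncentral $\chi^2_{\kappa+1}$ variable. So for $j=\lfloor\min(\kappa,q)/4\rfloor$,
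$$\mathbb E\bigl[y^T(\tilde X^T\tilde X)^{-1}y\bigr]^j\le(2/\kappa)^j .$$
Summing over a basis, by Minkowski's inequality, bounds the $j$th moment of $\operatorname{Tr}(\tilde X^T\tilde X)^{-1}$ by $(2q/\kappa)^j$. Averaging instead over a uniform $y$, for which $\mathbb Ey_1^{2j}\ge(j/3eq)^j$, gives $\mathbb E\lambda_q^{-j}\le(6eq/\kappa j)^j$. Hence, with probability at least $1-2e^{-j}$,
$$\theta_q(\tilde X)\ge\frac{ck^2}{\gamma q^2},\qquad\sum_i\frac1{\theta_i(\tilde X)}\le\frac{C\gamma q^2}k.\tag{12}$$

Together with (3) and (5), this shows that $|\log(v_2/\sigma^2)|\le C\gamma L$ with probability tending to one. Use $v_2$ as the preliminary estimate, with step $\eta=\gamma/L^3$. There are $O(L^4)$ trial values.

Define
$$R(w)=\frac{w+w^2/100}{1+w^2/100^2},\qquad J(u)=\frac{\sin^2\sqrt u}u,\qquad Q(w)=\frac{J\bigl(a^2(R(w)-\theta_*)\bigr)}{J(-a^2\theta_*)}.$$
Here $a=c'L$ and $a\sqrt{\theta_*}=\log(C'k/d)$, with $c'$ small and $C'$ large. If $c_0$ is small enough, then $\theta_*\le k/q$. On $[0,\infty)$ we have $R(\theta)\ge\min(\theta,100)$ and $Q\ge0$, and $Q(0)=1$.

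Let $\Gamma$ be the circle $\zeta=p+\tau x$ with $|x-100i|=50$. On it $|g|\le\gamma/50$, and
$$W/\tau=b\,(xb-g/\gamma+\gamma)$$
is within $8$ of $x$. So the event of Lemma 2 always holds, with $B=e^{Ca}\le\sqrt q$. With probability tending to one, $H_Q=\sum_jQ(\theta_j(X))+o(d)$ at all trial values $v\le\sigma^2$. Accept $v$ if $H_Q\ge d/2$.

At the grid point just below $\sigma^2$, (3) shows that $d$ of the $\theta_j(X)$ are $O(L^{-3})$. Since $|(\log J)'|\le1/3$ on the negative axis, $Q=1-o(1)$ at these points. This grid point is therefore accepted.

Let $\delta_0=C\gamma(q/k)^2\theta_*$, which is of order $\Delta$. If $\delta\ge\delta_0$, then (12) applied to $X/\sqrt\delta$ gives $\theta_q(X)\ge2\theta_*$ and $\sum_j\theta_*/\theta_j(X)\le Ck$. Using $J(u)\le1/u$ for $u>0$, we get
$$\sum_jQ(\theta_j)\le\frac2{\sinh^2(a\sqrt{\theta_*})}\sum_j\frac{\theta_*}{R(\theta_j)}\le\frac{C(k+q\theta_*)}{\sinh^2\log(C'k/d)}\le\frac d4 .$$
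Such a trial value is rejected, and (10) gives $\mathcal E\le C\Delta$.

b) *The lower bound.* Let $C_1$ be a large absolute constant. If $d>q/C_1$, or if $q$ is bounded, then $\Delta\asymp r/(\tau\log^2(er))$, and Case 1b) and (6) suffice. So assume that $d\le q/C_1$ and that $q$ is large.

We will show that an estimator which works for all signals of rank $r$ must also work for certain signals of full rank. We then find two such signals that differ by Gaussian noise.

With a small absolute constant $c_2$, put
$$n=\max(k,\,C_1d,\,q/L),\qquad\xi=c_2\min\Bigl(1,\frac{q\log(n/d)}{nL}\Bigr),\qquad\delta=\gamma\xi^2,\qquad x_0=\frac{30\,\xi n}q .$$
Then $n\le q$ and
$$30c_2/L\le x_0\le30c_2,\qquad Lx_0\le30c_2\log(n/d).\tag{13}$$
Moreover $\delta$ is at least a constant times $\min(1,\Delta)$. If $n=q/L$, then $\xi=c_2$ and $\gamma\asymp1$. Otherwise $n\asymp k$ and $\delta\asymp\min(\gamma,\Delta)$. In that case either $\gamma\asymp1$, or $k=q$ and $\Delta\le C\gamma$. From now on, unnumbered constants do not depend on $C_1$ or $c_2$.

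Write $x_i=\sqrt{\theta_i(X)}$ and $x_*=1/32$. Call $X$ *rich* if both of the following hold:

- At least $2q/3$ of the $x_i$ are at most $x_*$.
- Every interval $[x,x+\ell]$ with $x_0\le x\le x_*$ and $q^{-c_1}\le\ell\le x_0$ contains at least $c\,nx_0\ell/x^2$ of the $x_i$.

The absolute constants $c$ and $c_1<1$ are those provided by Lemma 5 below.

Let $\phi$ be a measurable function with values in $[0,1]$, and let $\sigma\ge1$. With $U,V$ independent Haar orthogonal matrices, put
$$F(X)=\mathbb E\,\phi(UXV^T+\sigma Z).$$
This is a smooth function of the $x_i$. The next lemma says that its gradient is almost a polynomial of logarithmic degree, whatever $\phi$ may be. The proof uses cycle diagrams, which also describe likelihood ratios for finitely many spikes [15].

**Lemma 3.** *Let $I$ be a set of at least $q/4$ indices with $x_i\le x_*$. There is an odd polynomial $\Pi$ of degree at most $D=2\lceil4L\rceil$ such that*
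$$|\partial F/\partial x_i-\Pi(x_i)|\le q^{-2}\qquad\text{for all }i\notin I\text{ with }x_i\le x_* .$$

*Proof.* Take $X$ diagonal, with entries $s_i=\sqrt\tau\,x_i$, and let $m=D/2$. Fix an orthonormal family of directions in matrix space. For a subset $S$ of the family, the mixed derivative $\partial_SF$ is $\sigma^{-|S|}$ times a Hermite coefficient of a function bounded by one. Hence
$$\sum_S(\partial_SF)^2\le1.\tag{14}$$

A smooth invariant of a compact linear group is a smooth function of generating polynomial invariants [17]. So $F=\Phi(t_1,\dots,t_q)$, where $t_j=\operatorname{Tr}(X^TX)^j$. At the given point let $\psi(\lambda)=\sum_j(\partial_j\Phi)\lambda^j$. Then $\partial F/\partial s_i=f(s_i)$, where $f(s)=2s\psi'(s^2)$.

Below, $S$ will be the edge set of a cycle. Every nonempty proper subset $S'$ has a vertex of degree one. Changing the signs of the row and the column with that index fixes $X$; for a row index above $q$, change only the row. This reverses exactly one direction of $S'$, so $\partial_{S'}t_j=0$. The chain rule therefore gives
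$$\partial_SF=\partial_S\operatorname{Tr}\psi(X^TX),$$
with $\psi$ held fixed.

We also need the following identity. Let a symmetric matrix $A$ have entries $y_1,\dots,y_m$ along a cycle $a_1,\dots,a_m$, and zeros elsewhere. For any polynomial $\chi$, the coefficient of $y_1\cdots y_m$ in $\operatorname{Tr}\chi(\operatorname{diag}\mu+A)$ is twice the divided difference $\chi'[\mu_{a_1},\dots,\mu_{a_m}]$. For monomials this follows by counting closed walks.

Suppose first that $p\ge2q$. Take $a_1=i\notin I$, distinct $a_2,\dots,a_m\in I$, and distinct rows $j_1,\dots,j_m>q$. Let $S$ consist of the entries $(j_l,a_l)$ and $(j_l,a_{l+1})$, cyclically. Then
$$\partial_SF=2\psi'[\lambda_i,\lambda_{a_2},\dots,\lambda_{a_m}].$$
There are at least $(p/4)^m$ choices of rows and $(q/8)^{m-1}$ choices of $(a_2,\dots,a_m)$, and each $S$ occurs twice. By (14), for one choice of $(a_2,\dots,a_m)$ and all $i\notin I$,
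$$\psi'[\lambda_i,\lambda_{a_2},\dots,\lambda_{a_m}]^2\le(4/p)(32/\tau^2)^{m-1}.$$
Let $\Pi_0$ interpolate $\psi'$ at $\lambda_{a_2},\dots,\lambda_{a_m}$, and set $\Pi(x)=2\tau x\,\Pi_0(\tau x^2)$. The relevant $\lambda$'s are at most $\tau x_*^2$. Newton's remainder formula bounds the required error by $4\sqrt q\,2^{-m}\le q^{-2}$.

Suppose next that $p<2q$. Use the directions $(E_{ab}+E_{ba})/\sqrt2$ in the top $q\times q$ block, along the cycle $i,a_2,\dots,a_m$. Then
$$\partial_SF=2^{1-m/2}f[s_i,s_{a_2},\dots,s_{a_m}].$$
The same holds at the matrix in which all $s_i$ with $i\notin I$ are negated, and $\psi$ is unchanged there. Apply (14) at both matrices. For one choice of $(a_2,\dots,a_m)$ and all $i\notin I$,
$$f[\pm s_i,s_{a_2},\dots,s_{a_m}]^2\le2(16/q)^{m-1}.$$
The interpolating polynomial therefore approximates $f$ at both $s_i$ and $-s_i$. Since $f$ is odd, so does the odd part of that polynomial. Rescale to the variable $x$ and use $\tau\le\sqrt2\,q$. The error is again at most $4\sqrt q\,2^{-m}$. ∎

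**Lemma 4.** *If $F\ge0.9$ on all matrices of rank at most $r$, then $F(X)\ge0.9-2/q$ for every rich $X$.*

*Proof.* Put $u=1+Lx_0$, $B=e^{Cu}$ with $C$ large, and $\rho=x_0/B$. We first show that every odd polynomial $\Pi$ of degree at most $D$ has a point $\bar x\in[3x_0,x_*/2]$ such that
$$|\Pi(x)|\ge B^{-1}(\bar x/x_0)^2\max_{[0,2x_0]}|\Pi|\qquad\text{for }|x-\bar x|\le\rho.\tag{15}$$
We may assume $\Pi\ne0$. Let $\operatorname{sinc}y=\sin y/y$ and $A=2000$, and set
$$\Theta(x)=\Pi(x)\,(\operatorname{sinc}Ax)^{2D}\,\frac{1-\operatorname{sinc}(x/x_0)}{(x/x_0)^2}.$$
The last factor is at most one and is comparable to $(1+x^2/x_0^2)^{-1}$. The function $\Theta$ is odd, entire, bounded on $\mathbb R$, and of exponential type $\beta\le Cu/x_0$.

Let $N_0$ be the maximum of $|\Theta|$ on $\mathbb R$, and $N_1$ its maximum on $|x|\ge3x_0$. Apply the maximum principle to the bounded function $\Theta(z)\exp\bigl(-\beta\sqrt{9x_0^2-z^2}\bigr)$, in the plane slit along $|x|\ge3x_0$. This gives $N_0\le e^{Cu}N_1$.

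On $[-1/A,1/A]$ we have $|\Pi|\le3^DN_0$. Chebyshev's bound on the growth of polynomials then gives, for $|x|\ge x_*/2$,
$$|\Theta(x)|\le(6/A|x|)^DN_0\le e^{-D}N_0<N_1 .$$
The last step uses (13) with $c_2$ small. Thus $N_1$ is attained at some $\bar x\in[3x_0,x_*/2]$.

Bernstein's inequality $|\Theta'|\le\beta N_0$ [18] shows that $|\Theta|\ge N_1/2$ within $\rho$ of $\bar x$. There $|\Pi|\ge cN_1(\bar x/x_0)^2$. On $[0,2x_0]$ we have $|\Pi|\le e^{Cu}N_0$. This proves (15).

By (13), taking $c_2$ small and $C_1$ large ensures that $\rho/2\ge q^{-c_1}$, and that $n/(dB^3)$ exceeds any prescribed constant.

Now let $X$ be rich. List its values $x_i\le x_*$ in order and freeze every second one. These form the set $I$. Among the others, select $d$ values in $[x_0,2x_0]$, and call those in $[3x_0,3x_*/4]$ *free*.

Consider the compact family of configurations obtained as follows. For some $t\in[0,1]$, the selected values are multiplied by $1-t$, and each free value is displaced by at most $t\rho/2$. Minimize $F-2t/q$ over this family.

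Suppose a minimizer has $t<1$, and let $\Pi$ be given by Lemma 3 at that point. Increase $t$ at unit speed, and move each free $x_i$ with velocity $-(\rho/2)\operatorname{sign}\Pi(x_i)$. This stays in the family, and
$$\dot F\le2x_0d\max_{[0,2x_0]}|\Pi|-\frac\rho2\sum_{\rm free}|\Pi(x_i)|+\frac1q .$$
At least $c\,nx_0\rho/\bar x^2$ free values started in $[\bar x,\bar x+\rho/2]$, and they are still within $\rho$ of $\bar x$. By (15), the subtracted term is at least $c\,nx_0B^{-3}\max_{[0,2x_0]}|\Pi|$, which dominates the first term. So $\dot F\le1/q$, contradicting minimality.

The minimum is therefore attained at $t=1$, where the rank is at most $q-d=r$. Comparing with $t=0$ proves the lemma. ∎

It remains to construct the two signals. Let $X_c$ be diagonal, with the Cauchy quantiles $\sqrt p\,\tan\bigl(\pi(j-\frac12)/2q\bigr)$, $j=1,\dots,q$, as its singular values.

**Lemma 5.** *The matrix $X_0=\sqrt\delta\,X_c$ is rich. With probability tending to one, so is $X_1=\sqrt\delta\,(X_c+Z')$.*

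*Proof.* A singular value $s$ of $X_c$ or of $X_c+Z'$ corresponds to $x=\xi s/\sqrt p$. The first condition of richness follows from $\|Z'\|\le3\sqrt p$ and $\xi\le c_2$.

For $x\ge x_0$ we have $q\xi/(x^2+\xi^2)\ge c\,nx_0/x^2$. So it suffices to prove that the singular values have density at least
$$\frac{c\,q\sqrt p}{s^2+p}\qquad\text{on}\qquad\frac{30n\sqrt p}q\le s\le\frac{\sqrt p}\xi,\tag{16}$$
in cells of length $q^{-c_1}\sqrt p$. For $X_c$ this is immediate.

For $X_c+Z'$, let $\epsilon=q^{-4c_1}$ and $z=s+i\epsilon\sqrt p$, and put
$$h=z\bar g(z^2),\qquad\omega_1=z-h,\qquad\omega_2=\omega_1-\kappa/z .$$
The spectral representation of $g$ gives $\operatorname{Im}h<0$ and $\operatorname{Im}(z\omega_1)>0$. In particular,
$$\operatorname{Im}\omega_2\ge\operatorname{Im}\omega_1=\operatorname{Im}z+|\operatorname{Im}h|.$$
Also $\bar W=\omega_1\omega_2$, and $|\bar W-\lambda|=|\omega_1||\omega_2-\lambda/\omega_1|\ge\epsilon^2p$ for every $\lambda\ge0$.

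Let $\omega$ be the square root of $\bar W$ in the upper half plane. Comparing the sum over quantiles with its integral gives
$$g_0(\bar W)=\frac q{\omega(\omega+i\sqrt p)}+O(\epsilon^{-2}/p).$$
The moduli of $z,\omega_1,\omega_2$ all lie between $\epsilon^C\sqrt p$ and $\epsilon^{-C}\sqrt p$. Lemma 1, with $T=p$ and $\epsilon^2$ in place of $\epsilon$, now yields
$$q/h=\omega_2+i\sqrt p\,t+e,\qquad|e|\le\epsilon^{-C}\sqrt p/q\le\operatorname{Im}z,\tag{17}$$
provided $c_1$ is small. Here $t=\omega/\omega_1$ satisfies $t^2=1-\kappa/(z\omega_1)$, with $\operatorname{Re}t>0$ and $\operatorname{Im}t\ge0$. Taking imaginary parts in (17) shows that $|h|^2\le q$.

We claim that $|z\omega_1|\ge2\kappa$. If $\kappa\ge q/10$, then $s\ge3\sqrt p$ and $|\omega_1|\ge2\sqrt p$, and the claim follows.

Let $\kappa<q/10$, so that $n\ge\kappa$, and suppose the claim fails. Then $|\omega_2|<3\kappa/|z|$, and $y=q/(\sqrt p\,|\omega_1|)\ge15$. There are two possibilities.

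- If $|\omega_1|\le|z|/2$, then $\operatorname{Re}(q/h)\ge q/(2|z|)$, because $\arg z\to0$. But (17) bounds $\operatorname{Re}(q/h)$ by $|\omega_2|+|e|\le(0.3+o(1))q/|z|$.
- If $|\omega_1|>|z|/2$, then $|h|\le3|\omega_1|$. Also $|t|^2=|\omega_2/\omega_1|\le y/10$. So (17) gives $y/3\le0.1+\sqrt{y/10}+\epsilon$, which is false for $y\ge15$.

This proves the claim. It follows that $|t-1|\le0.3$ and $|\omega_2|\le\frac32|\omega_1|$. By (17), $\operatorname{Im}(q/h)\ge0.7\sqrt p$ and $|q/h|\le C(s+\sqrt p)$. Hence
$$-\operatorname{Im}h\ge c\,q\sqrt p/(s^2+p).$$

Finally, integrate $-\operatorname{Im}(zg(z^2))$ in $s$ over the middle third of a cell. By the last bound, the mean of this integral is at least a constant times the count required by (16). That count is at least $q\epsilon^{1/4}/L^3$. By Lemma 1 the standard deviation is at most $\epsilon^{-C}$.

Each singular value in the cell contributes at most $\pi$ to the integral. All the others together contribute at most $Cq\epsilon^{3/4}$. For small $c_1$, Chebyshev's inequality and a union bound over the fewer than $1/\epsilon$ cells prove (16). ∎

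Suppose now that some estimator achieves an accuracy $\epsilon<\frac12\log(1+\delta)$ for all signals of rank at most $r$. The matrices
$$UX_0V^T+\sqrt{1+\delta}\,Z\qquad\text{and}\qquad UX_1V^T+Z$$
have the same law. Apply Lemmas 4 and 5 to the first, with $\phi$ the indicator of $|\log(\hat v/(1+\delta))|\le\epsilon$. Apply them to the second, with $\phi$ the indicator of $|\log\hat v|\le\epsilon$. These two disjoint events then each have probability at least $0.9-o(1)$, which is impossible. Hence $\mathcal E\ge\frac12\log(1+\delta)$, and Theorem 1 is proved.

For a sense of scale, the recording analysed in [1] has $p=1724$, $q=550$ and an assumed rank $r=60$. The quantity $r/\sqrt{pq}$ in the elementary bound (4) is about $6\%$, while the leading term of (2) is about $0.5\%$. These figures only indicate magnitudes, since we have not bounded the $o(1)$ term in (2).

Both theorems carry over to the separable noise of [1] when its two covariance factors are invertible and known up to one overall scale, because whitening preserves rank. We have not treated unknown correlations or non-Gaussian noise. When $r$ is proportional to $q$, we have determined the order of the optimal error but not its constant.
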